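# Minimax Specification Testing with Many Weak Instruments: Rates and an Exact Boundary for Non-smooth Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the optimal minimax rate of specification testing in instrumental variable regression when the number $l$ of instruments may grow with the sample size $n$. The departure from the model is Hölder continuous with exponent $s\le\min(1,l/4)$, the error variance is an unknown function, and the instruments may be arbitrarily weak. Up to constants free of $l$, the rate is $l^{-s/2}n^{-2s/(l+4s)}$ for $l\le\log n$ and $\{\log(el/\log n)/\log n\}^{s/2}$ for $\log n<l\le n$. For Lipschitz departures, the exact constant is also found whenever $l\to\infty$ and the rate tends to zero. It does not depend on the error variance or on the strength of the instruments. One series test attains both the rate and the constant.

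**Keywords:** minimax rate; exact detection boundary; specification test; many instruments; weak identification

**JEL Classification:** C12; C14; C26

## 1 Introduction

This paper asks how small a non-smooth misspecification can be detected when there are many instruments. Hitomi, Iwasawa, and Nishiyama (2020), henceforth HIN, obtain the minimax rate $n^{-1/4}$ under an unknown error variance structure. They hold the number $l$ of instruments fixed, tie the smoothness of the alternative to $l/4$, and require a $\sqrt n$-consistent estimator. They close by posing the problem of rate optimality under many weak instruments.

That problem arises naturally. A kink in an Engel curve or a demand curve does not become smoother when instruments are added, so smoothness should be held fixed while $l$ grows. Moreover, long lists of instruments tend to be used when each instrument is weak.

We solve the problem for Hölder departures with exponent $s\le\min(1,l/4)$, keeping HIN's condition that the density of the instruments is bounded above and below. Uniformly in $l\le n$, the optimal rate is

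$$
r_n=\begin{cases} l^{-s/2}\,n^{-2s/(l+4s)}, & l\le \log n,\\[4pt] \left\{\dfrac{\log(el/\log n)}{\log n}\right\}^{s/2}, & l>\log n.\end{cases}\tag{1}
$$

HIN's rate is the case $l=4s$. Only second moments are needed, and the parameter need not be identified. For Lipschitz departures, which include kinks, we go beyond the rate. If $l\to\infty$ and $\log l=o(\log n)$, minimax power jumps from the significance level to one at a boundary that we identify, including its constant.

For fixed $l$, the exponent in (1) is that of Ingster (1993) and is not new. Guerre and Lavergne (2002) establish it for regression specification with smooth alternatives. It also holds at low smoothness in density testing (Arias-Castro, Pelletier, & Saligrama, 2018) and calibration testing (Lee, Huang, Hassani, & Dobriban, 2023). Sang, Lin, and Zhu (2026) give minimax specification tests over classes defined by a kernel with polynomially decaying eigenvalues. Exact constants for $L^2$ separation go back to Ermakov (1991), who treats ellipsoids. Ingster and Sapatinas (2009) carry them over to regression, under conditions that require Sobolev smoothness above $l/4$.

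The closest work in growing dimension is that of Ingster and Suslina (2005), on Sobolev balls in white noise, and Bizeul and Klartag (2025), on rates for *estimating* Lipschitz functions under log-concave designs. A Sobolev ball restricts the gradient only on average, so its lower bounds do not transfer to a Lipschitz ball. To our knowledge, neither the dependence on $l$ in (1) nor the exact boundary was known for the classes considered here, even with a simple null hypothesis.

Several tools are borrowed. The statistic is a series statistic in the tradition of Hong and White (1995). Minimizing over the parameter is a standard response to weak identification (Stock & Wright, 2000; Jun & Pinkse, 2009; see also Antoine & Lavergne, 2026). Our prior projects a Gaussian vector onto a convex set, as Wei, Wainwright, and Guntuboyina (2019) do for cones. Bizeul and Klartag (2025) obtain Lipschitz functions by regularizing random polynomials, a construction related to our Lemma 2. The series space used when $l$ is of order $\log n$ adapts the typical subspaces of Schumacher (1995) and Jozsa, Horodecki, Horodecki, and Horodecki (1998).

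Sections 2 and 3 set out the hypotheses and assumptions, Section 4 states the results, and Section 5 discusses their limits. The propositions are proved in the Appendix and the lemmas in the Supplemental Material.

## 2 Framework

We observe copies of $(Y,X,Z)$, where $Y$ is scalar, $X$ may be endogenous, and $Z\in Q=[0,1]^l$. The model under test is

$$Y=g(X,\theta)+u,\qquad E(u\mid Z)=0,\qquad\theta\in\Theta.$$

The model, the law of the data and $l=l_n$ may change with $n$, subject to $n\ge16$ and $4s\le l\le n$. The constants $s\in(0,1]$, $L>0$, $M\ge1$ and $\alpha\in(0,1)$ are fixed. For a random variable $W$, put $\|W\|_*=\operatorname{ess\,sup}\{E(W^2\mid Z)\}^{1/2}$.

**Assumption 1.** *The observations $\{Y_i,X_i,Z_i\}_{i=1}^n$ are i.i.d., and $\|Y\|_*\le 2M$.*

**Assumption 2.** *$Z$ has an unknown density $f$ on $Q$ with $1/M\le f\le M$.*

The Euclidean norm is $|\cdot|$. The symbols $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure, and

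$$\|\phi\|_f^2=\int\phi^2f,\qquad[\phi]_s=\sup_{y\ne z}\frac{|\phi(y)-\phi(z)|}{|y-z|^s}.$$

Let $\bar g_\theta(z)=E[g(X,\theta)\mid Z=z]$ and $\delta_\theta(z)=E(Y\mid Z=z)-\bar g_\theta(z)$.

For each $n$, fix a law of $(X,Z)$, unknown to the researcher. Among all laws of $(Y,X,Z)$ that have this marginal and satisfy Assumption 1, the hypotheses are

$$H_0:\ \delta_{\theta_0}=0\text{ a.e. for some }\theta_0\in\Theta,$$

$$H_{n,1}(\rho):\ [\delta_{\theta^\circ}]_s\le L\text{ for some }\theta^\circ\in\Theta,\quad\text{and}\quad\inf_{\theta\in\Theta}\|\delta_\theta\|_f\ge\rho .$$

For $l\le3$, HIN's functions have increments $o(|y-z|^{l/4})$, so they are Hölder with $s=l/4$. For $l\ge4$, their definition forces the gradient to vanish. The restriction $s\le1$ therefore omits none of their functions.

## 3 Assumptions

The parametric model is subject to two conditions.

**Assumption 3.** *$g(x,\theta)=\sum_{j\ge1}\gamma_j(\theta)g_j(x)$, where $|\gamma_j(\theta)|\le1$ and $\sum_j\|g_j(X)\|_*\le M$.*

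**Assumption 4.** *$[\bar g_\theta]_s\le M$ for all $\theta\in\Theta$.*

For suitable $M$, Assumption 3 covers linear models with a fixed compact parameter set and regressors with bounded conditional second moments. It also holds for a compact $\Theta\subset\mathbb R^{l_\theta}$ if $g(x,\cdot)$ is $C^{l_\theta+1}$ near $\Theta$, and $g$ and these derivatives have an envelope of bounded $\|\cdot\|_*$ norm. To see this, multiply by a smooth cutoff in $\theta$ and expand in a Fourier series. There is no rank condition, so the instruments may be irrelevant.

The last condition is used only for the exact constant. Its first part is also assumed by HIN.

**Assumption 5.** *$[f]_1\le M$, and each $\bar g_\theta$ is $C^2$ on $Q$ with $\sum_{i,j}\|\partial_i\partial_j\bar g_\theta\|_2^2\le M$.*

## 4 Optimal Minimax Rate

We begin with the limit on what any test can do. A test $t_n$ is a function of the sample with values in $[0,1]$.

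**Proposition 1** (*Lower Bound*). *Let Assumptions 1–4 hold and $\rho_n=o(r_n)$. Every sequence of tests with $\sup_{H_0}Et_n\le\alpha+o(1)$ satisfies*

$$\sup_{H_{n,1}(\rho_n)}E(1-t_n)\ge1-\alpha+o(1).\tag{2}$$

The bound holds for each admissible law of $(X,Z)$, even if that law is known. The proof does use the fact that the error distribution, including its variance, is unknown.

To construct the test, let $\psi_0=1$ and $\psi_k(x)=\sqrt2\cos(\pi kx)$. Order the products $\psi_{\mathbf k}(z)=\prod_j\psi_{k_j}(z_j)$, $\mathbf k\in\mathbb N_0^l$, by increasing $|\mathbf k|$. Put

$$N=\lceil n^2r_n^4/l^2\rceil,$$

and let $\mathcal S_1$ be the span of the first $N$ products.

The space $\mathcal S_1$ suffices for the rate. To reach the exact constant when $l\asymp\log n$, we enlarge it. Consider the operators on $L^2[0,1]$ whose matrices in the basis $(\psi_k)$ have the form

$$A=B\oplus\operatorname{diag}(J,J+1,\dots),\qquad\operatorname{tr}e^{-A}\le1,\tag{3}$$

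where $J\ge1$ and $B$ is a rational symmetric $J\times J$ matrix. Fix an enumeration $A_2,A_3,\dots$ of them. Among the $l$-fold tensor products of an orthonormal eigenbasis of $A_i$, take the $N$ with the smallest sums of eigenvalues, and call their span $\mathcal S_i$. Let $\Pi$ be the orthogonal projection of $L^2(Q)$ onto $\mathcal S_1+\dots+\mathcal S_l$, with kernel $\Pi(z,z')$. Its rank is at most $lN$.

Use the first $n_1=\lfloor n/2\rfloor$ observations to compute the orthogonal series estimator of $f$ on the first $\lceil\sqrt n\rceil$ products $\psi_{\mathbf k}$. Clip it to $[1/M,M]$ and call the result $\hat f$. With $n_2=n-n_1$ and $u_i(\theta)=Y_i-g(X_i,\theta)$, define

$$S_n(\theta)=\frac1{n_2(n_2-1)}\sum_{\substack{i,i'>n_1\\ i\ne i'}}\frac{\Pi(Z_i,Z_{i'})\,u_i(\theta)u_{i'}(\theta)}{\{\hat f(Z_i)\hat f(Z_{i'})\}^{1/2}},$$

$$T_n=\frac{\inf_{\theta\in\Theta}S_n(\theta)}{\nu_n},\qquad\nu_n=\frac{18M^4\sqrt{n_2+lN}}{n_2}.$$

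The test rejects when $T_n>1/\alpha$. It uses $s$ and $M$, but not $L$.

**Proposition 2.** *Under Assumptions 1–3, $\sup_{H_0}P(T_n>1/\alpha)\le\alpha$ for every $n$.*

**Proposition 3.** *Let Assumptions 1–4 hold. For each $\beta\in(0,1)$ there is a $\kappa$, depending only on $(s,L,M,\alpha,\beta)$, such that for all large $n$ and all $4s\le l\le n$,*

$$\sup_{H_{n,1}(\kappa r_n)}P(T_n\le1/\alpha)\le\beta.$$

Hence $r_n$ is the optimal minimax rate. In particular, some separation tending to zero is detectable if and only if $\log l=o(\log n)$.

The exact boundary is governed by a one-dimensional extremal problem. By a *curve* we mean a $C^\infty$ map $v$ from $[0,1]$ to the unit sphere of some Euclidean space. The eigenvalues $p_k$ of $\int_0^1vv^\top$ sum to one. Define

$$\mathcal E(v)=\int_0^1|v'|^2,\qquad\operatorname{Ent}(v)=-\sum_kp_k\log p_k,\qquad G(\tau)=\sup\{\operatorname{Ent}(v):\mathcal E(v)\le\tau\}.$$

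Lemma 1 below shows that $G$ is an increasing bijection of $(0,\infty)$, with

$$G(\tau)=\tfrac12\log\frac{e\tau}{2\pi}+o(1)\quad(\tau\to\infty),\qquad G(\tau)\sim\frac{\tau}{\pi^2}\log\frac1\tau\quad(\tau\to0).\tag{4}$$

**Proposition 4** (*Exact Boundary*). *Let $s=1$, $l\to\infty$ and $\log l=o(\log n)$, and let Assumptions 1–5 hold. Put*

$$\rho_n^*=L\left\{l\,G^{-1}\!\left(\frac{2\log n}{l+4}\right)\right\}^{-1/2}.$$

*Then, for every $\eta\in(0,1)$:*

*(i) every sequence of tests with $\sup_{H_0}Et_n\le\alpha+o(1)$ satisfies (2) with $\rho_n=(1-\eta)\rho_n^*$;*

*(ii) $\sup_{H_{n,1}((1+\eta)\rho_n^*)}P(T_n\le1/\alpha)\to0$.*

By (4), the boundary satisfies

$$
\rho_n^*\sim\begin{cases}
L\sqrt{\dfrac{e}{2\pi l}}\;n^{-2/(l+4)}, & l/\log n\to0,\\[8pt]
L\{\gamma\,G^{-1}(2/\gamma)\log n\}^{-1/2}, & l/\log n\to\gamma\in(0,\infty),\\[6pt]
\dfrac L\pi\sqrt{\dfrac{\log(l/\log n)}{2\log n}}, & l/\log n\to\infty.
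\end{cases}
$$

It does not involve $f$, the moment bound $M$, or the first stage.

Assumption 3 can be traded for an estimator. Suppose only that $\sup_\theta\|g(X,\theta)\|_*\le M$, and that the first half of the sample yields $\hat\theta$ with $\|\delta_{\hat\theta}\|_f=o_p(n^{-1/4})$ under the null. Given that half, the expansion in Assumption 3 has a single term, and the null mean of $S_n(\hat\theta)$ is $o_p(\nu_n)$. The same proofs then give asymptotic level $\alpha$, Proposition 3 and Proposition 4(ii) for $S_n(\hat\theta)/\nu_n$.

## 5 Conclusion

With an unknown error variance, $n^{-1/4}$ is the endpoint $l=4s$ of the family of rates (1). Additional instruments slow detection, but vanishing departures remain detectable for every $l=n^{o(1)}$. Weak instruments affect neither the rate nor the exact boundary when distance is measured, as in HIN, through the conditional moment.

The results have limits. Assumption 2 is strong in high dimension, because its bounds do not grow with $l$. The constant is determined only for $s=1$ and $l\to\infty$, and we have no closed form for $G$. The critical value is conservative, and no claim is made about power in small samples.

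## References

Antoine, B., & Lavergne, P. (2026). Pivotal and identification-robust nonparametric inference in linear IV models. arXiv:2606.12185.

Arias-Castro, E., Pelletier, B., & Saligrama, V. (2018). Remember the curse of dimensionality: The case of goodness-of-fit testing in arbitrary dimension. *Journal of Nonparametric Statistics*, *30*, 448–471.

Bizeul, P., & Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv preprint.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities*. Oxford University Press.

Ermakov, M. S. (1991). Minimax detection of a signal in a Gaussian white noise. *Theory of Probability & Its Applications*, *35*, 667–679.

Guerre, E., & Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory*, *18*, 1139–1171.

Hitomi, K., Iwasawa, M., & Nishiyama, Y. (2020). *Optimal minimax rates against non-smooth alternatives*. KIER Discussion Paper No. 1051.

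Hong, Y., & White, H. (1995). Consistent specification testing via nonparametric series regression. *Econometrica*, *63*, 1133–1159.

Ingster, Y. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives. I, II, III. *Mathematical Methods of Statistics*, *2*.

Ingster, Y. I., & Sapatinas, T. (2009). Minimax goodness-of-fit testing in multivariate nonparametric regression. *Mathematical Methods of Statistics*, *18*, 241–269.

Ingster, Y. I., & Suslina, I. A. (2005). On estimation and detection of smooth function of many variables. *Mathematical Methods of Statistics*, *14*, 299–331.

Jozsa, R., Horodecki, M., Horodecki, P., & Horodecki, R. (1998). Universal quantum information compression. *Physical Review Letters*, *81*, 1714–1717.

Jun, S. J., & Pinkse, J. (2009). Semiparametric tests of conditional moment restrictions under weak or partial identification. *Journal of Econometrics*, *152*, 3–18.

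Lee, D., Huang, X., Hassani, H., & Dobriban, E. (2023). T-Cal: An optimal test for the calibration of predictive models. *Journal of Machine Learning Research*, *24*.

Sang, S., Lin, S.-B., & Zhu, X. (2026). Spectral regularization for regression specification testing. arXiv:2611.41238.

Schumacher, B. (1995). Quantum coding. *Physical Review A*, *51*, 2738–2747.

Stock, J. H., & Wright, J. H. (2000). GMM with weak identification. *Econometrica*, *68*, 1055–1096.

Vershynin, R. (2018). *High-dimensional probability*. Cambridge University Press.

Wei, Y., Wainwright, M. J., & Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones. *The Annals of Statistics*, *47*, 994–1024.

## APPENDIX: Proofs

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or $l$. Define

$$\bar G(\tau)=\inf_{t>0}\Big\{t\tau+\log\sum_{k\ge0}e^{-\pi^2k^2t}\Big\}.$$

For a curve $v$, let $\sigma^2(v)$ be the variance of $\log(1/p_k)$ when $k$ is drawn from $(p_k)$.

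**Lemma 1.** *$G$ is a continuous increasing bijection of $(0,\infty)$. For all large and all small $\tau$ there are curves $v_\tau$ such that, as $\tau\to\infty$ or $\tau\to0$,*

$$\mathcal E(v_\tau)\sim\tau,\qquad\sup|v_\tau'|^2\le C\tau,\qquad\sup|v_\tau''|\le C(\tau+\sqrt\tau).$$

*They satisfy $\sigma^2(v_\tau)\le C$ for large $\tau$ and $\sigma^2(v_\tau)\le C\tau\log^2(1/\tau)$ for small $\tau$. Each of $G(\tau)$, $\bar G(\tau)$ and $\operatorname{Ent}(v_\tau)$ has the expansions (4).*

Put

$$x_n=\frac{2\log n}{l+4s},\qquad\tau_n=G^{-1}(x_n),\qquad\lambda_n=l\tau_n,\qquad b_n=\min(l,\log n).$$

Since $l\ge4s$, we have $\log n\le lx_n\le2\log n$. By (4), $G^{-1}(x)\asymp e^{2x}$ for $x\ge1$, and $G^{-1}(x)\asymp x/\log(e+1/x)$ for $x\le2$. Comparison with (1) gives, uniformly in $l$,

$$r_n\asymp\lambda_n^{-s/2},\qquad cn^{-1/4}\le r_n\le1,\qquad\log(n^2r_n^4)=lx_n+O(\log 2b_n).\tag{A.1}$$

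In particular, $\lambda_n\ge c$, and $\lambda_n\to\infty$ exactly when $\log l=o(\log n)$.

By passing to subsequences, it is enough to prove each limit statement in three regimes:

$$\text{(I) }\tau_n\to\infty,\qquad\text{(II) }\tau_n\to\tau_\infty\in(0,\infty),\qquad\text{(III) }\tau_n\to0.$$

In (I) and (II), $b_n\asymp l$. In (II) and (III), $b_n\asymp lx_n$.

### A-1 Proof of Proposition 1

Take a curve $v$, which may depend on $n$, and rotate it so that $\int vv^\top=\operatorname{diag}(p_k)$. Define

$$V(z)=v(z_1)\otimes\dots\otimes v(z_l),\qquad F(z)=\xi\cdot V(z),$$

where $\xi$ is a standard Gaussian vector. The coordinates $V_{\mathbf k}$ are orthogonal in $L^2(Q)$, with squared norms $p_{\mathbf k}=\prod_jp_{k_j}$. Each $F(z)$ is standard normal.

Since $v\cdot v'=0$, the derivatives $\partial_jF(z)$ are independent $N(0,|v'(z_j)|^2)$ variables. If $U$ is uniform on $Q$ and independent of $\xi$, then $|\nabla F(U)|^2$ is distributed as a sum of $l$ i.i.d. terms, and

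$$E|\nabla F(U)|^2=l\mathcal E(v),\qquad\operatorname{var}|\nabla F(U)|^2\le3l\sup|v'|^4.\tag{A.2}$$

Let $\Sigma=\log(1/p_{\mathbf k})$, with $\mathbf k$ drawn from $(p_{\mathbf k})$. It has mean $l\operatorname{Ent}(v)$ and variance $l\sigma^2(v)$. The next two lemmas turn $F$ into a prior on the alternative.

**Lemma 2.** *Suppose that $\Lambda=\Lambda_n$ satisfies*

$$P(|\nabla F(U)|>\Lambda)\to0,\qquad\sqrt l\,\sup|v''|/\Lambda^2\to0.\tag{A.3}$$

*Let $\mathcal C=\{\phi:\|\phi\|_\infty\le h,\ [\phi]_1\le\Lambda\}$. If $h\to\infty$ slowly enough, then $E\inf_{\phi\in\mathcal C}\|F-\phi\|_2^2\to0$.*

**Lemma 3.** *Suppose that (A.3) holds and that*

$$\Sigma-\log(n^2r_n^4)\to\infty\quad\text{in probability}.\tag{A.4}$$

*Let $a\to0$ with $r_n/\log n\le a\le Cr_n$, and suppose that $a(2h)^{1-s}\Lambda^s\le L$ for some sequence $h\to\infty$. Then the conclusion of Proposition 1 holds with $\rho_n=(1-\epsilon)a$, for every fixed $\epsilon\in(0,1)$.*

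Enlarging $\rho_n$ shrinks the alternative, so we may assume $\rho_n\ge r_n/\log n$. Choose $\omega_n\to\infty$ so slowly that $\omega_n^s\rho_n/r_n\to0$ and, in regime (III), $\omega_n\tau_n\to0$. Take

$$v=v_{\omega_n\tau_n},\qquad\Lambda=\omega_n\sqrt{\lambda_n},\qquad a=2\rho_n.$$

By (A.2), Markov's inequality and Lemma 1, both quantities in (A.3) are $O(1/\omega_n)$.

In (I) and (II), $\operatorname{Ent}(v)-x_n\to\infty$ and $\operatorname{var}\Sigma\le Cl$. In (III), $\operatorname{Ent}(v)/x_n\to\infty$ and $\operatorname{var}\Sigma/(E\Sigma)^2\le C/(\omega_n\lambda_n)\to0$. In each case, (A.4) follows from (A.1) and Chebyshev's inequality.

Finally, $a\Lambda^s\le C\omega_n^s\rho_n/r_n\to0$, so a suitable $h\to\infty$ exists. Lemma 3 with $\epsilon=1/2$ completes the proof. $\square$

### A-2 Proof of Proposition 2

Condition on the first half of the sample. Then

$$ES_n(\theta)=\|\Pi w_\theta\|_2^2,\qquad w_\theta=\delta_\theta f/\hat f^{1/2}.$$

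Put $W_0=Y$, $W_j=-g_j(X)$ and $\gamma_0=1$. Then $S_n(\theta)=\sum_{j,k\ge0}\gamma_j(\theta)\gamma_k(\theta)U_{jk}$, where $U_{jk}$ is the U-statistic with kernel

$$\Pi(Z,Z')\,W_jW_k'\,\{\hat f(Z)\hat f(Z')\}^{-1/2},$$

and primes denote an independent copy.

We have $f/\hat f\le M^2$ and $\iint\Pi^2\le lN$. The kernel therefore has second moment at most $M^4\|W_j\|_*^2\|W_k\|_*^2\,lN$. Since $\Pi$ is a contraction, the conditional mean of the kernel given either observation has second moment at most $M^4\|W_j\|_*^2\|W_k\|_*^2$. Both bounds survive symmetrization. Hoeffding's variance formula gives

$$\operatorname{var}U_{jk}\le4M^4\|W_j\|_*^2\|W_k\|_*^2\,(n_2+lN)/n_2^2.$$

Summing standard deviations and using $\sum_{j\ge0}\|W_j\|_*\le3M$, we obtain

$$E\sup_\theta\big|S_n(\theta)-\|\Pi w_\theta\|_2^2\big|\le\nu_n.\tag{A.5}$$

Under $H_0$, $w_{\theta_0}=0$ and $T_n\le S_n(\theta_0)/\nu_n$. Markov's inequality gives the result. $\square$

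### A-3 Proof of Proposition 3

Let $\mathcal N(\lambda)=\#\{\mathbf k:\pi^2|\mathbf k|^2\le\lambda\}$. Every Lipschitz $\phi$ satisfies $\|\nabla\phi\|_2^2=\sum_{\mathbf k}\pi^2|\mathbf k|^2\langle\phi,\psi_{\mathbf k}\rangle^2$. Therefore

$$\|\phi-\Pi\phi\|_2^2\le\|\nabla\phi\|_2^2/\lambda\qquad\text{whenever }\mathcal N(\lambda)\le N.\tag{A.6}$$

**Lemma 4.** *(i) There is a $c_0>0$ such that $\mathcal N(c_0\lambda_n)\le N$ for all large $n$ and all $4s\le l\le n$.*

*(ii) Let $l\to\infty$ and $\log l=o(\log n)$. In regimes (I) and (III), $\mathcal N(\omega\lambda_n)\le N$ eventually, for every fixed $\omega\in(0,1)$.*

Under the alternative, $[\delta_\theta]_s\le L_1=L+2M$ for every $\theta$. Let $t=(c_0\lambda_n)^{-1/2}$ and

$$\phi(y)=\inf_{z\in Q}\{\delta_\theta(z)+L_1t^{s-1}|y-z|\}.$$

Then $[\phi]_1\le L_1t^{s-1}$. Also $0\le\delta_\theta-\phi\le L_1t^s$, because $d^s\le t^s+t^{s-1}d$ for $d\ge0$. By (A.6) and (A.1),

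$$\|\delta_\theta-\Pi\delta_\theta\|_2\le2L_1t^s\le Cr_n.$$

Next,

$$M^{-1/2}\|\delta_\theta\|_f^2\le\langle w_\theta,\delta_\theta\rangle\le\|\Pi w_\theta\|_2\|\delta_\theta\|_2+\|w_\theta\|_2\|\delta_\theta-\Pi\delta_\theta\|_2.$$

Both $\|\delta_\theta\|_2$ and $\|w_\theta\|_2$ are at most $M\|\delta_\theta\|_f$. Hence, for every $\theta$ and every value of $\hat f$,

$$\|\Pi w_\theta\|_2\ge c\|\delta_\theta\|_f-Cr_n.\tag{A.7}$$

The definition of $N$, the bound $l\le n$ and (A.1) give

$$\nu_n\le C(n^{-1/2}+r_n^2l^{-1/2})\le Cr_n^2.\tag{A.8}$$

For large $\kappa$, it follows that $\inf_\theta\|\Pi w_\theta\|_2^2\ge(1/\alpha+1/\beta)\nu_n$ throughout $H_{n,1}(\kappa r_n)$. Apply (A.5) and Markov's inequality. $\square$

### A-4 Proof of Proposition 4

Here $\rho_n^*=L/\sqrt{\lambda_n}\asymp r_n$, and $l$, $\lambda_n$ and $b_n$ all tend to infinity.

*Part (i).* Put

$$\omega=(1-\eta)^{-1/2},\qquad\Lambda=\omega\sqrt{\lambda_n},\qquad a=L/\Lambda=\sqrt{1-\eta}\,\rho_n^*.$$

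In regimes (I) and (III), take $v=v_{\omega\tau_n}$. In regime (II), take a fixed curve with $\mathcal E(v)\le\omega\tau_\infty$ and $\operatorname{Ent}(v)>G(\tau_\infty)$. One exists because $G$ is strictly increasing.

By (A.2), $|\nabla F(U)|^2$ has mean at most $(\omega+o(1))\lambda_n$ and variance $O(\lambda_n^2/l)$. Since $\Lambda^2=\omega^2\lambda_n$, the first quantity in (A.3) tends to zero. The second is $O(l^{-1/2}+\lambda_n^{-1/2})$.

In every regime, $l\operatorname{Ent}(v)-lx_n\ge cb_n$ eventually. The variance of $\Sigma$ is $O(l)$ in (I) and (II), and $O(b_n^2/\lambda_n)$ in (III). It is thus $o(b_n^2)$, and (A.1) yields (A.4). Apply Lemma 3 with $1-\epsilon=\sqrt{1-\eta}$.

*Part (ii).* Two further lemmas are needed.

**Lemma 5.** *Let $D=\bar g_{\theta}-\bar g_{\theta'}$. For every Lipschitz $\phi$ and every $J\ge2$,*

$$\Big|\int\nabla\phi\cdot\nabla D\Big|\le CJ\|\phi\|_2+CJ^{-1/2}\|\nabla\phi\|_2.$$

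**Lemma 6.** *Let $l\to\infty$ and $\tau>0$. Let $\phi_n$ be Lipschitz functions on $Q$ with*

$$\|\phi_n\|_2=1,\qquad\|\phi_n\|_\infty^2=o(\sqrt l),\qquad\limsup\|\nabla\phi_n\|_2^2/l\le\tau.$$

*If $\liminf l^{-1}\log N>G(\tau)$, then $\|\Pi\phi_n\|_2$ does not tend to zero.*

For a fixed integer $K$, at most $(l+1)^K=n^{o(1)}$ indices have $|\mathbf k|^2\le K$. So, eventually,

$$E\|\hat f-f\|_2^2\le M\lceil\sqrt n\rceil/n_1+M^2/(\pi^2K).$$

Hence there are $\epsilon_n\to0$ with $P(\|\hat f-f\|_2>\epsilon_n)\to0$.

By (A.8) and (1), $\nu_n=o(r_n^2)$. In view of (A.5), it suffices to show that $\|\Pi w_\theta\|_2/r_n$ is eventually bounded away from zero. The bound must be uniform over the alternative, over $\theta$, and over values of $\hat f$ with $\|\hat f-f\|_2\le\epsilon_n$.

Suppose not. Along a subsequence there are then $\delta=\delta_\theta$ and $w=w_\theta$ with $\|\Pi w\|_2=o(r_n)$. By (A.7),

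$$(1+\eta)L/\sqrt{\lambda_n}\le\|\delta\|_f\le Cr_n.$$

*Step 1: the gradient of $\delta$.* Write $\delta=\delta_{\theta^\circ}+D$ with $D=\bar g_{\theta^\circ}-\bar g_\theta$. We have $\|f\delta\|_2\to0$ and $\|\nabla(f\delta)\|_2\le C$. Lemma 5, with $J\to\infty$ slowly, gives

$$\int f\,\nabla\delta\cdot\nabla D=\int\nabla(f\delta)\cdot\nabla D-\int\delta\,\nabla f\cdot\nabla D\to0.$$

Consequently,

$$L^2\ge\int f|\nabla\delta-\nabla D|^2\ge\int f|\nabla\delta|^2-o(1).$$

*Step 2: large values of $\delta$.* Choose $h\to\infty$ with $h\epsilon_n\to0$ and $h^2=o(\sqrt l)$. Let $\tilde\delta$ be $\delta$ clipped to $[-hr_n,hr_n]$, and put $d=\delta-\tilde\delta$.

The set $\{|\delta|>hr_n\}$ has volume at most $C/h^2$, so $\|\nabla d\|_2\le C/h$. By (A.6) and Lemma 4(i), $\|d-\Pi d\|_2\le Cr_n/h$. Since $\delta d\ge d^2$,

$$c\|d\|_2^2\le\langle w,d\rangle\le\|\Pi w\|_2\|d\|_2+\|w\|_2\|d-\Pi d\|_2=o(r_n^2).$$

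It follows that

$$\|w-\tilde\delta\sqrt f\|_2\le C\|d\|_2+Chr_n\epsilon_n=o(r_n).$$

*Step 3: contradiction.* Put $\phi_n=\tilde\delta\sqrt f/\|\tilde\delta\|_f$. Step 1 gives $\|\nabla(\tilde\delta\sqrt f)\|_2\le L+o(1)$. Step 2 gives $\|\tilde\delta\|_f\ge(1+\eta-o(1))L/\sqrt{\lambda_n}$. Thus $\|\Pi\phi_n\|_2\to0$ and, eventually,

$$\|\phi_n\|_2=1,\qquad\|\phi_n\|_\infty\le Ch,\qquad\|\nabla\phi_n\|_2^2\le\lambda_n/(1+\eta).$$

In regimes (I) and (III), apply (A.6) and Lemma 4(ii) with $\lambda=(1+\eta)^{-1/2}\lambda_n$. This gives $\|\phi_n-\Pi\phi_n\|_2^2\le(1+\eta)^{-1/2}<1$, a contradiction.

In regime (II), $l^{-1}\log N\to G(\tau_\infty)>G(\tau_\infty/(1+\eta))$, which contradicts Lemma 6. $\square$

## Supplemental Material A: Proofs of Lemmas

Two standard Gaussian results are used.

- If $\Phi$ is a $K$-Lipschitz function of a standard Gaussian vector, then $\operatorname{var}\Phi\le K^2$ and $Ee^{\Phi-E\Phi}\le e^{K^2/2}$ (Boucheron, Lugosi, & Massart, 2013, Theorems 3.20 and 5.5).
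- If every increment of one centered Gaussian process has variance at most that of the corresponding increment of another, then its expected supremum is no larger. This is the Sudakov–Fernique inequality (Vershynin, 2018, Theorem 7.2.11).

### S.A-1 Proof of Lemma 1

*Upper bounds.* For a curve $v$, let $\hat v_k=\int v\psi_k$, and let $R=(\hat v_k\cdot\hat v_{k'})$ be the Gram matrix. It has the same nonzero eigenvalues as $\int vv^\top=\sum_k\hat v_k\hat v_k^\top$. Moreover, $\operatorname{tr}R=1$ and $\sum_k\pi^2k^2R_{kk}=\mathcal E(v)$.

Concavity of $-p\log p$, followed by nonnegativity of the Kullback–Leibler divergence, gives for every $t>0$

$$\operatorname{Ent}(v)\le-\sum_kR_{kk}\log R_{kk}\le t\mathcal E(v)+\log\sum_ke^{-\pi^2k^2t}.$$

So $G\le\bar G$. Taking $t=1/(2\tau)$ and comparing the sum with an integral yields

$$\bar G(\tau)\le\tfrac12+\log\big(1+\sqrt{\tau/(2\pi)}\big).$$

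For $\tau<1$, taking $e^{-\pi^2t}=\tau$ yields $\bar G(\tau)\le\pi^{-2}\tau\log(1/\tau)-\log(1-\tau)$.

*Large $\tau$.* Let $p_k$ be probabilities proportional to $e^{-2\pi^2k^2/\tau}$ on the integers $|k|\le\tau$. Let $v_\tau$ have coordinates

$$\sqrt{p_0},\qquad\sqrt{2p_k}\cos2\pi kx,\qquad\sqrt{2p_k}\sin2\pi kx\qquad(1\le k\le\tau).$$

This is a curve with eigenvalues $p_k$. By Riemann sums, the normalizing constant is asymptotic to $\sqrt{\tau/(2\pi)}$, and the moments of $2\pi k/\sqrt\tau$ converge to those of $N(0,1)$. Thus

$$|v_\tau'|^2\sim\tau,\qquad|v_\tau''|^2\sim3\tau^2,\qquad\sigma^2(v_\tau)\to\tfrac12,\qquad\operatorname{Ent}(v_\tau)=\tfrac12\log\frac{\tau}{2\pi}+\tfrac12+o(1).$$

*Small $\tau$.* Let $v_\tau=(\cos q,\sin q)$ with $q(x)=\pi^{-1}\sqrt{2\tau}\cos\pi x$. Then $\mathcal E(v_\tau)=\tau$, and the derivative bounds are immediate. Since $q(1-x)=-q(x)$, the eigenvalues are $1-p$ and $p=\int\sin^2q\sim\tau/\pi^2$. This gives the claims on entropy and variance.

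In both limits, $G(\tau)\ge\operatorname{Ent}(v_{(1-\epsilon)\tau})$ eventually, for each $\epsilon\in(0,1)$. Together with the upper bounds, this proves all the expansions.

*Shape of $G$.* If curves $v$ and $\tilde v$ have Gram matrices $R$ and $\tilde R$, then $(\sqrt t\,v,\sqrt{1-t}\,\tilde v)$ has Gram matrix $tR+(1-t)\tilde R$. Energy is linear in $R$, and $-\operatorname{tr}R\log R$ is concave. Hence $G$ is concave. Being finite, nondecreasing and unbounded, it is continuous and strictly increasing on $(0,\infty)$. By (4), $G(0+)=0$. $\square$

### S.A-2 Proof of Lemma 2

Put $K=\sup|v''|$. Since $v\cdot v''=-|v'|^2$, we have $|v'|^2\le K$. Write $\partial_i^2V=-|v'(z_i)|^2V+V_i^\perp$. The $i$th factor of $V_i^\perp$ is orthogonal to $v(z_i)$, and $|V_i^\perp|\le K$.

The vectors $V$, $V_i^\perp$ and $\partial_i\partial_jV$ for $i<j$ are mutually orthogonal. So, for $\mathbf a,\mathbf b\in\mathbb R^l$,

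$$\Big|\sum_{i,j}a_ib_j\partial_i\partial_jV\Big|^2\le K^2\Big\{\Big(\sum_i|a_ib_i|\Big)^2+\sum_ia_i^2b_i^2+\sum_{i<j}(a_ib_j+a_jb_i)^2\Big\}\le4K^2|\mathbf a|^2|\mathbf b|^2.$$

Set $t=2h/\Lambda$. For $y$ in the convex set $\{y\in Q:|y-z|\le t\}$, define

$$\Delta_z(y)=F(y)-F(z)-\nabla F(z)\cdot(y-z).$$

By the bound on second derivatives, $\Delta_z(y)-\Delta_z(y')$ has standard deviation at most $2Kt|y-y'|$. Compare $\Delta_z$ with the process $2Kt\,\zeta\cdot(y-z)$, where $\zeta\sim N(0,I_l)$. The Sudakov–Fernique inequality, symmetry and $\Delta_z(z)=0$ give

$$E\sup_y|\Delta_z(y)|\le4Kt^2\sqrt l.$$

Let $\Omega$ be the random set of $z\in Q$ at which

$$|F(z)|\le h,\qquad|\nabla F(z)|\le\Lambda,\qquad\sup_y|\Delta_z(y)|\le1/h.$$

For $y,z\in\Omega$, we have $F(y)\le F(z)+\Lambda|y-z|+1/h$. When $|y-z|\le t$, this follows from the bound on $\Delta_z$. Otherwise it follows from $F(y)-F(z)\le2h=\Lambda t$.

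Let $\phi(y)$ be $\inf_{z\in\Omega}\{F(z)+\Lambda|y-z|\}$ clipped to $[-h,h]$, with $\phi=0$ if $\Omega$ is empty. Then $\phi\in\mathcal C$ and $|F-\phi|\le1/h$ on $\Omega$. Elsewhere, $|F-\phi|\le2\max(|F|,h)$. By Fubini's theorem and Markov's inequality,

$$E\|F-\phi\|_2^2\le h^{-2}+4E[\zeta_1^2;|\zeta_1|>h]+4h^2\Big\{P(|\nabla F(U)|>\Lambda)+\frac{16h^3K\sqrt l}{\Lambda^2}\Big\}.$$

By (A.3), this tends to zero if $h\to\infty$ slowly enough. $\square$

### S.A-3 Proof of Lemma 3

*The prior.* By (A.4), there is a sequence $N'$ with $N'/(n^2r_n^4)\to\infty$ and $P(\Sigma<\log N')\to0$. By (A.1), $N'/n\to\infty$. Slow $h$ down so that Lemma 2 applies, $ah\to0$, and $h^2n^2a^4/N'\to0$.

Let $F_1=\sum_{p_{\mathbf k}\le1/N'}\xi_{\mathbf k}V_{\mathbf k}$. Then

$$E\|F-F_1\|_2^2=P(\Sigma<\log N')\to0.$$

Let $\phi$ be the nearest point to $F_1$ in $\mathcal C$, which is a closed, convex and symmetric subset of $L^2(Q)$. Projection onto such a set is odd and 1-Lipschitz. Hence $\xi\mapsto\phi$ is odd and $(N')^{-1/2}$-Lipschitz into $L^2(Q)$.

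Lemma 2 gives $E\|\phi-F\|_2^2\to0$. Since $E\|F\|_f^2=1$ and $\operatorname{var}\|\phi\|_f\le M/N'$, it follows that $\|\phi\|_f\to1$ in probability.

Fix $\theta_0\in\Theta$. Let $P_\phi$ be the law under which $Y=g(X,\theta_0)+u$, where $u$ has conditional density

$$(2\pi)^{-1/2}e^{-u^2/2}\big\{1+\sqrt{\pi/2}\;a\phi(Z)\operatorname{sgn}u\big\}$$

given $(X,Z)$. This is a density for large $n$, because $ah\to0$. It has mean $a\phi(Z)$ and second moment one, so $\|Y\|_*\le M+1\le2M$. The law $P_0$, obtained with $\phi=0$, belongs to $H_0$.

*The prior concentrates on the alternative.* Under $P_\phi$, we have $\delta_{\theta_0}=a\phi$ and

$$[a\phi]_s\le a(2h)^{1-s}\Lambda^s\le L.$$

Put $m_j(z)=E[g_j(X)\mid Z=z]$. Assumption 3 gives

$$\inf_\theta\|\delta_\theta\|_f^2\ge a^2\|\phi\|_f^2-4a\sum_j|\langle\phi,fm_j\rangle|.$$

Each inner product is odd in $\xi$ and has variance at most $M^2\|g_j(X)\|_*^2/N'$. The sum therefore has mean at most $M^2/\sqrt{N'}$. This is $o(a)$, because $a\ge cn^{-1/4}/\log n$. Thus $P_\phi\in H_{n,1}((1-\epsilon)a)$ with prior probability tending to one.

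*The mixture cannot be distinguished from $P_0$.* Let $\mathcal L$ be the likelihood ratio of the mixture of the laws $P_\phi^n$ with respect to $P_0^n$. With $\tilde\phi$ an independent copy of $\phi$,

$$E_0\mathcal L^2=E\Big(1+\frac\pi2a^2\langle\phi,f\tilde\phi\rangle\Big)^n\le E\exp\Big(\frac\pi2na^2\langle\phi,f\tilde\phi\rangle\Big).$$

Given $\tilde\phi$, the inner product is an odd, $Mh/\sqrt{N'}$-Lipschitz function of $\xi$. So

$$E_0\mathcal L^2\le\exp(Cn^2a^4h^2/N')\to1,$$

and hence $E_0|\mathcal L-1|\to0$. Therefore

$$\sup_{H_{n,1}((1-\epsilon)a)}E(1-t_n)\ge E_0[\mathcal L(1-t_n)]-o(1)\ge1-\alpha-o(1).\qquad\square$$

### S.A-4 Proof of Lemma 4

For each $t>0$, $\mathcal N(l\tau)\le\sum_{\mathbf k}e^{t(l\tau-\pi^2|\mathbf k|^2)}$. With (A.1), this gives

$$\log\mathcal N(\omega\lambda_n)\le l\bar G(\omega\tau_n),\qquad\log N\ge lx_n-C\log2l.$$

It is thus enough to show that $l\{x_n-\bar G(\omega\tau_n)\}/\log2l\to\infty$.

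For (ii), Lemma 1 shows that the difference in braces tends to $\frac12\log(1/\omega)$ in regime (I). In regime (III), it equals $(1-\omega+o(1))x_n$. The claim follows from $l\to\infty$, $lx_n\ge\log n$ and $\log l=o(\log n)$.

If (i) fails, there are $n\to\infty$, $l=l_n$ and $\omega_n\to0$ with $\mathcal N(\omega_n\lambda_n)>N$. Since $\mathcal N(\lambda)=1$ for $\lambda<\pi^2$, this forces $\lambda_n\to\infty$, and so $\log l=o(\log n)$. In regime (I), $x_n-\bar G(\omega_n\tau_n)\to\infty$. In regimes (II) and (III), $\bar G(\omega_n\tau_n)=o(x_n)$. In each case the ratio diverges, which is a contradiction. $\square$

### S.A-5 Proof of Lemma 5

Fix $j$, and put $q=\partial_jD$ and $\chi(z)=\min\{1,Jz_j,J(1-z_j)\}$. On each line parallel to the $j$th axis, $\sup q^2\le2\int\{q^2+(\partial_jq)^2\}\,dz_j$. Hence

$$\int_{\{\chi<1\}}q^2\le\frac4J\big(\|q\|_2^2+\|\nabla q\|_2^2\big),\qquad\|\nabla(\chi q)\|_2^2\le CJ\big(\|q\|_2^2+\|\nabla q\|_2^2\big).$$

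For $k_j\ge1$, let $\psi_{\mathbf k}^{j}$ be $\psi_{\mathbf k}$ with its $j$th cosine replaced by a sine. These functions form an orthonormal basis, and $\langle q,\psi^j_{\mathbf k}\rangle=-\pi k_j\langle D,\psi_{\mathbf k}\rangle$. Because $\chi q$ vanishes when $z_j\in\{0,1\}$,

$$\sum_{\mathbf k}\pi^2|\mathbf k|^2\langle\chi q,\psi_{\mathbf k}^j\rangle^2=\|\nabla(\chi q)\|_2^2.$$

Splitting $q=\chi q+(1-\chi)q$ now gives

$$\sum_{|\mathbf k|>J}\langle q,\psi_{\mathbf k}^j\rangle^2\le\frac CJ\big(\|q\|_2^2+\|\nabla q\|_2^2\big).$$

Sum over $j$ and use Assumptions 4 and 5 to obtain

$$\sum_{|\mathbf k|>J}\pi^2|\mathbf k|^2\langle D,\psi_{\mathbf k}\rangle^2\le C/J.$$

Finally, $\int\nabla\phi\cdot\nabla D=\sum_{\mathbf k}\pi^2|\mathbf k|^2\langle\phi,\psi_{\mathbf k}\rangle\langle D,\psi_{\mathbf k}\rangle$. Split this sum at $|\mathbf k|=J$ and apply the Cauchy–Schwarz inequality to each part, using $\|\nabla D\|_2\le2M$. $\square$

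### S.A-6 Proof of Lemma 6

*Step 1: reduction to one coordinate.* Put $\phi_{n,j,k}=\int_0^1\phi_n(z)\psi_k(z_j)\,dz_j$, a function of the other $l-1$ coordinates. Define

$$R^{(n)}_{kk'}=\frac1l\sum_{j=1}^l\langle\phi_{n,j,k},\phi_{n,j,k'}\rangle.$$

This matrix is positive semidefinite, has trace one, and satisfies $\sum_k\pi^2k^2R^{(n)}_{kk}=\|\nabla\phi_n\|_2^2/l$.

Let $A$ be as in (3), and let $A^{(l)}$ be the sum of $l$ copies of $A$, one acting on each coordinate. The quadratic form of $A^{(l)}$ at $\phi_n$ equals $l\operatorname{tr}(AR^{(n)})$. Its eigenvalues $\mu_1\le\mu_2\le\cdots$ satisfy $\sum_ie^{-\mu_i}\le1$, so $\mu_i\ge\log i\ge0$.

Since $l\to\infty$, the range of $\Pi$ eventually contains the first $N$ eigenfunctions of $A^{(l)}$. Then

$$\|\phi_n-\Pi\phi_n\|_2^2\le l\operatorname{tr}(AR^{(n)})/\log N.$$

It therefore suffices to find, for each $\epsilon>0$, an $A$ with $\limsup\operatorname{tr}(AR^{(n)})\le G(\tau)+\epsilon$ along a subsequence.

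*Step 2: a limit on the unit sphere.* Pass to a subsequence along which $R^{(n)}\to R$ entrywise. The matrices are positive semidefinite and $\sum_{k\ge J}R^{(n)}_{kk}\le C/J^2$, so the convergence holds in trace norm. By Fatou's lemma, $\sum_k\pi^2k^2R_{kk}\le\tau$.

Choose vectors $\hat v_k\in\ell^2$ with Gram matrix $R$. Then $\sum_k|\hat v_k|<\infty$, so $v=\sum_k\hat v_k\psi_k$ converges uniformly. For a continuous function $\chi$ on $[0,1]$, viewed as a multiplication operator,

$$\int\chi|v|^2=\operatorname{tr}(\chi R)=\lim_n\int\phi_n(z)^2\,\frac1l\sum_j\chi(z_j)\,dz=\int\chi.$$

The last equality holds because the average differs from $\int\chi$ by $O(l^{-1/2})$ in $L^2(Q)$, while $\|\phi_n\|_\infty^2=o(\sqrt l)$. Hence $|v|\equiv1$.

*Step 3: an entropy bound.* Let $v_J=\sum_{k<J}\hat v_k\psi_k$, and let $R_J$ be the upper left $J\times J$ block of $R$. As $J\to\infty$, $|v_J|\to1$ uniformly. So $\tilde v_J=v_J/|v_J|$ is a curve for large $J$, with energy at most $(1+o(1))\tau$.

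The nonzero eigenvalues of $R_J$ are those of $\int v_Jv_J^\top$. By the min–max principle, they are within a uniform factor $1+o(1)$ of those of $\int\tilde v_J\tilde v_J^\top$. Continuity of $G$ gives

$$-\operatorname{tr}R_J\log R_J\le(1+o(1))\operatorname{Ent}(\tilde v_J)+o(1)\le G(\tau)+o(1)\qquad(J\to\infty).$$

*Step 4: choice of $A$.* For $J\ge3$, put $B_0=-\log\{(1-2/J)R_J+J^{-2}I\}$. Then

$$\operatorname{tr}e^{-B_0}+\sum_{k\ge J}e^{-k}\le1-\frac1J+2e^{-J}<1,$$

$$\operatorname{tr}(B_0R_J)\le-\operatorname{tr}R_J\log R_J-\log(1-2/J).$$

Any rational symmetric $B$ close enough to $B_0$ therefore defines an operator $A$ of the form (3). Since $\sum_{k\ge J}kR^{(n)}_{kk}\le C/J$,

$$\limsup_n\operatorname{tr}(AR^{(n)})\le\operatorname{tr}(BR_J)+C/J.$$

By Step 3, the right side is at most $G(\tau)+\epsilon$ when $J$ is large and $B$ is close to $B_0$. $\square$
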